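# The Range of Validity of Scalar Reductions for n:m Phase-Locking of Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far in the coupling strength $\varepsilon$ a scalar reduction of order $M$ can predict the width of an $n{:}m$ Arnold tongue, for large $n+m$ and $\varepsilon\le(n+m)^{-7}$. The oscillators are analytic and in phase-isostable form, and the Fourier coefficients of the coupling are bounded by a log-concave envelope. A reduction is any phase-difference equation that is additive in the detuning and polynomial of degree $M$ in $\varepsilon$. Its error is measured against the largest width attained up to $\varepsilon$. For almost every coupling, we find the best possible range of validity up to a factor $(n+m)^{O(M)}$. For the envelope of the pulse $e^{3\cos t}$ used by Park, this range is $(M/(M+1))^n$. For that envelope, order $(1+o(1))\,n/\log(1/\varepsilon)$ is necessary and sufficient when $\log(n+m)\ll\log(1/\varepsilon)\ll n$. For Park's forced nonradial isochron clock we obtain exact asymptotics, and show that no second-order reduction of the $n{:}1$ tongue is valid beyond a constant multiple of $3^{-n/2}$.

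## 1 Introduction

Rhythms with different periods often lock in integer ratios, as seen in cardiac, neural, and chemical oscillators. For weak coupling, $n{:}m$ locking is described by one equation for a phase difference [5]. Several methods now carry such reductions to higher order in the coupling strength $\varepsilon$ [2, 3, 4]. Park [1] developed one for $n{:}m$ locking with heterogeneity, and found numerically that second order improves markedly on first order for $n,m\le4$.

These methods are expansions as $\varepsilon\to0$ at a fixed resonance, and they do not say how small $\varepsilon$ must be in terms of $n$ and $m$. Precise conditions for the reduction of [1] are left open in Section 5.1 of that paper. One might hope that better averaging, more isostable coordinates, or a few more orders would give a range of $\varepsilon$ common to all resonances.

We show that for smooth pulses this is generically impossible, and we identify what can be achieved. Let a log-concave sequence $a_j$ bound the $j$th harmonic of the coupling in the phase of the second oscillator. At order $k$, the $n$th harmonic can be assembled from $k$ harmonics near $n/k$, with weight about $\varepsilon^ka_{n/k}^k$. We prove that, for almost every coupling, no order $k\le n$ loses this contribution to cancellation. Consequently, for large $n+m$ and within $\varepsilon\le(n+m)^{-7}$, the best order-$M$ reduction with additive detuning predicts the tongue width up to

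$$\varepsilon\approx a_{n/M}^{\,M}\big/a_{n/(M+1)}^{\,M+1},\tag{1}$$

and no further, up to a factor $(n+m)^{O(M)}$ (Theorem 3). The upper bound holds however the interaction functions are chosen, even if they are fitted to the full model. For the pulse of [1], the threshold (1) is exponentially small in $n$. For smoother pulses it can tend to zero as fast as one likes.

The closest earlier results are the following.

- Arnold [6] bounded the order at which tongues open for trigonometric polynomial perturbations.
- Bartuccelli, Deane, Gentile, and Schilder [7] gave convergent series for the tongues of a forced limit cycle at each resonance. They noted that the leading term depends on how $\varepsilon$ compares with the harmonics of the drive.
- For the linear Hill equation with an entire potential, Djakov and Mityagin [8] showed that spectral gaps can decay more slowly than Fourier coefficients. Pöschel [9] proved a general upper bound by an optimization like the one above. The upper bound in our Theorem 2 is a nonlinear counterpart of his.
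- Failure of first-order predictions is also known for exponentially small separatrix splitting [10].

To our knowledge, the matching lower bound for every log-concave envelope, uniformly in $n$, $m$, and $\varepsilon$, is new. So are the optimal range of validity and the asymptotics for the clock.

Section 2 fixes the setting, and Section 3 derives the estimates. Section 4 treats the forced clock and then general coupled pairs. Section 5 discusses the scope of the results.

## 2 Background

### 2.1 Phase-Isostable Equations

Let $n,m\ge1$ be coprime and put $q=n+m$. We consider

$$\begin{aligned}
\tfrac1n\theta_X'&=1+\varepsilon A_X,&\qquad \tfrac1n\psi_X'&=\Lambda_X(\delta)\psi_X+\varepsilon B_X,\\
\tfrac1m\theta_Y'&=1+\delta+\varepsilon A_Y,& \tfrac1m\psi_Y'&=\Lambda_Y(\delta)\psi_Y+\varepsilon B_Y.
\end{aligned}\tag{2}$$

This is the form used in [1, Section 3.1], with two changes. We keep any finite number of isostable coordinates $\psi=(\psi_X,\psi_Y)$. We also parametrize heterogeneity by the relative detuning $\delta$, and use the coordinates of the uncoupled oscillators at that $\delta$. Forcing is the case where $A_Y=0$ and $\psi_Y$ is absent.

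An *envelope* is a positive log-concave sequence $(a_j)_{j\ge0}$ with $a_0=1>a_1$.

**Assumption 1.** The matrix $\Lambda=\operatorname{diag}(\Lambda_X,\Lambda_Y)$ and the coupling

$$U=(A_X,A_Y,B_X,B_Y)=\sum_{l,j\in\mathbb Z}U_{l,j}(\psi,\delta,\varepsilon)\,e^{i(l\theta_X+j\theta_Y)}$$

are real for real arguments and do not depend on $n,m$. The eigenvalues of $\Lambda(0)$ have negative real parts. For some $r,s,C>0$ and some envelope, $\Lambda$ and the $U_{l,j}$ are holomorphic for $|\psi|,|\delta|,|\varepsilon|<r$, and there

$$|U_{l,j}|\le Ce^{-s|l|}a_{|j|}.$$

A *locked state* is a periodic solution with $|\psi|<r$ along which $\theta_X$ and $\theta_Y$ advance by $2\pi n$ and $2\pi m$. The tongue width $W(\varepsilon)$ is the measure of the set of $\delta\in(-r,r)$ that admit a locked state.

Constants below may depend on the system, but not on $n$, $m$, $\varepsilon$, or the order. We write $\operatorname{osc}f=\max f-\min f$.

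### 2.2 Envelopes

Let $g$ be the piecewise linear interpolant of $-\log a_j$. It is convex, $g(0)=0$, and all its slopes are at least $g(1)>0$. For $k\ge1$ and $0<\varepsilon\le1$, define

$$\Pi_k=e^{-sm-kg(n/k)},\qquad \varepsilon_k=\frac{\Pi_k}{\Pi_{k+1}},\qquad E(\varepsilon)=\max_{k\ge1}\varepsilon^k\Pi_k .$$

For $k\le n$ we have $\Pi_k=e^{-sm}a_{j_1}\cdots a_{j_k}$, where $n=j_1+\dots+j_k$ is a *balanced* split, meaning that its parts differ by at most one. For $k\ge n$ we have $\Pi_k=\Pi_n$.

The function $h(x)=xg'(x)-g(x)$ is nonnegative and nondecreasing, and

$$\log(1/\varepsilon_k)=\int_k^{k+1}h(n/x)\,dx.\tag{3}$$

Hence $\varepsilon_1\le\varepsilon_2\le\dots\le1$, and $E(\varepsilon)=\varepsilon^k\Pi_k$ on $[\varepsilon_{k-1},\varepsilon_k]$.

**The pulse of [1].** The function $p(t)=(e^{\cos t}/2.7)^3$ has Fourier coefficients $\hat p(j)=I_j(3)/2.7^3$, where $I_j$ is the modified Bessel function. The sequence $I_j(3)$ is the convolution of the log-concave sequence $(3/2)^j/j!$ with its reflection. So $a_j=I_j(3)/I_0(3)$ is an envelope. Since $I_j(3)=(1+O(1/j))(3/2)^j/j!$, Stirling's formula gives

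$$g'(x)=\log(2x/3)+O(1/x)\quad(x\ge1),\qquad h(x)=x+O(\log(x+2)).$$

By (3), uniformly in $k$,

$$\varepsilon_k=\Big(\frac k{k+1}\Big)^nq^{O(1)}.\tag{4}$$

**Gaussian pulses.** If $a_j=e^{-\lambda j^2}$, then $g(x)=\lambda x^2+O(1)$, so

$$\varepsilon_k=\exp\Big(-\frac{\lambda n^2}{k(k+1)}+O(k)\Big).\tag{5}$$

### 2.3 Scalar Reductions

Let $\phi=n\theta_Y-m\theta_X$. A *scalar reduction of order $M$* is an equation

$$\frac1{nm}\phi'=\delta-\sum_{k=1}^M\varepsilon^kH_k(\phi).\tag{6}$$

The $H_k$ are arbitrary continuous real $2\pi$-periodic functions, and may depend in any way on the system and on $n,m$. This includes the reductions of forced systems in [1, Section 4.1]. Remark 2 treats $H_k$ that depend on $\delta$.

The width predicted by (6) is $w(\varepsilon)=\operatorname{osc}\sum_k\varepsilon^kH_k$. Let $W^*(\varepsilon)$ and $w^*(\varepsilon)$ be the suprema of $W$ and $w$ over $[0,\varepsilon]$. The reduction is *valid up to $\varepsilon$* if

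$$|w(\varepsilon')-W(\varepsilon')|\le\tfrac12W^*(\varepsilon')\qquad\text{for all }0<\varepsilon'\le\varepsilon.$$

This asks nothing about the position of the tongue, and the use of $W^*$ forgives errors near points where the tongue pinches. The *optimal range* $R_M$ is the supremum of those $\varepsilon\in[0,q^{-7}]$ up to which some reduction of order $M$ is valid. It is nondecreasing in $M$.

### 2.4 Two Polynomial Inequalities

Markov's inequality states that a polynomial $Q$ of degree at most $J$ satisfies $\max_{[0,\varepsilon]}|Q'|\le(2J^2/\varepsilon)\max_{[0,\varepsilon]}|Q|$. Iterating it, the $k$th coefficient $Q_k$ of $Q$ satisfies

$$|Q_k|\le(2J^2/\varepsilon)^k\max_{[0,\varepsilon]}|Q|.\tag{7}$$

The Remez inequality of Brudnyi and Ganzburg [13] concerns a polynomial $F$ of degree at most $k$, a convex body $V\subset\mathbb R^d$, and a set $S\subset V$ of positive measure. It states that

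$$\sup_V|F|\le\big(4d\,|V|/|S|\big)^k\sup_S|F|.\tag{8}$$

Both inequalities extend to complex coefficients, by multiplying by a unimodular constant and taking real parts.

## 3 Derivation

### 3.1 Elimination of Phase and Isostable Corrections

We first express the tongue as the range of one function. This is the classical Lyapunov–Schmidt construction, used for forced tongues in [7]. We need it with bounds that are uniform in the resonance.

For a slope $y$ of $g$, put $N(y)=\max_ja_je^{jy}\ge1$. If $y$ is a one-sided slope of $g$ at $x$, convexity gives $N(y)=e^{xy-g(x)}$. In particular, $N(g(1))=1$.

**Lemma 1.** *Under Assumption 1 and for large $q$, there is a real-analytic function*

$$\Delta(\phi,\varepsilon)=\sum_{k\ge1}\varepsilon^k\Delta_k(\phi),\qquad\Delta_k(\phi)=\sum_{\nu\in\mathbb Z}\Delta_{k,\nu}e^{i\nu\phi},$$

*such that $W(\varepsilon)=\operatorname{osc}\Delta(\cdot,\varepsilon)$ for $0\le\varepsilon<q^{-5}$. For all $k\ge1$,*

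$$\operatorname{osc}\Delta_k\le2\sum_{\nu\ne0}|\Delta_{k,\nu}|\le2^{-k}q^{6k}\Pi_k,\tag{9}$$

$$\sum_{|\nu|\ge2}|\Delta_{k,\nu}|\le4e^4q^{5k}e^{-kg(2n/k)}.\tag{10}$$

*Proof.* **Step 1: Fixed-point equations.** Write the unknown period as $2\pi(1+\tau)$ and rescale time so that it becomes $2\pi$. Put

$$\theta_X=\alpha+nt+u_X(t),\qquad\theta_Y=\beta+mt+u_Y(t),$$

where $u=(u_X,u_Y)$ is periodic with mean zero. Let $\langle f\rangle$ be the mean of $f$, and let $\partial^{-1}f$ be the mean-zero primitive of $f-\langle f\rangle$. Define

$$(\mathcal Gf)_X(t)=\int_0^\infty e^{\Lambda_X(0)x}f_X(t-x/n)\,dx,$$

and define $(\mathcal Gf)_Y$ likewise with $m$. The operator $\mathcal G$ is bounded in the supremum norm, uniformly in $n,m$. Locked states correspond exactly to the real solutions of

$$\begin{aligned}
\tau&=-(1+\tau)\varepsilon\langle A_X\rangle,\qquad\delta=\varepsilon\langle A_X-A_Y\rangle,\\
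u&=(1+\tau)\varepsilon\,\partial^{-1}(nA_X,\,mA_Y),\\
\psi&=\mathcal G\big[\big((1+\tau)\Lambda(\delta)-\Lambda(0)\big)\psi+(1+\tau)\varepsilon(B_X,B_Y)\big].
\end{aligned}\tag{11}$$

**Step 2: Contraction for complex phases.** Fix a slope $y$ of $g$, and take complex parameters with

$$|\operatorname{Im}\alpha|<s-\tfrac2q,\qquad|\operatorname{Im}\beta|<y-\tfrac2q,\qquad|\varepsilon|<q^{-5}/N(y).\tag{12}$$

On complex quadruples $(u,\psi,\tau,\delta)$, with $u$ and $\psi$ continuous and periodic, use the norm

$$\max\big(q\|u\|_\infty,\ \|\psi\|_\infty/r_1,\ |\tau|/r_1,\ |\delta|/r_1\big),$$

where $r_1<\min(r,1)/2$ is a constant. On the open unit ball, Assumption 1 gives

$$|\varepsilon U|\le C|\varepsilon|N(y)\Big(\sum_{l\in\mathbb Z}e^{-|l|/q}\Big)^2\le9Cq^{-3}.$$

So the right-hand side of (11) is a holomorphic map on that ball, with norm at most $C'r_1+O(1/q)$. Choose $r_1$ small and then $q$ large, both independently of $y$, so that this is at most $1/4$.

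By Cauchy's estimate, the map is a contraction of the closed ball of radius $1/2$. It therefore has exactly one fixed point in the unit ball, and this fixed point is holomorphic on (12). Let $\Delta(\alpha,\beta,\varepsilon)$ be its $\delta$-component. Then $|\Delta|\le1$, and $\Delta=0$ at $\varepsilon=0$. By uniqueness, the fixed point is real for real parameters, is $2\pi$-periodic in $\alpha$ and $\beta$, and does not depend on $y$.

**Step 3: Identification of the tongue.** Take $y=g(1)$ and $0\le\varepsilon<q^{-5}$. For any locked state, $U$ is bounded along the orbit. Equations (11) then give successively $\tau,\delta=O(\varepsilon)$, $u=O(q\varepsilon)$, and $\psi=O(\varepsilon)$. So the state lies in the unit ball. Hence the tongue is exactly the range of $\Delta$ over real $\alpha,\beta$.

**Step 4: Fourier coefficients.** Time translation and uniqueness give $\Delta(\alpha+nt,\beta+mt,\varepsilon)=\Delta(\alpha,\beta,\varepsilon)$. Since $n$ and $m$ are coprime, $\Delta$ is a $2\pi$-periodic function of $\phi=n\beta-m\alpha$. Cauchy's estimates on (12) give

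$$|\Delta_{k,\nu}|\le\big(q^5N(y)\big)^ke^{-|\nu|(sm+yn-2)}.$$

For large $q$ we have $e^{-(sm+yn-2)}\le1/2$ for every slope $y$. Taking a slope at $n/k$ yields $\sum_{\nu\neq0}|\Delta_{k,\nu}|\le4e^2q^{5k}\Pi_k$, which implies (9) for large $q$. Taking a slope at $2n/k$ yields (10). $\square$

### 3.2 Absence of Cancellation

Call $U$ *nondegenerate* if, for all coprime $n,m$ with $q$ sufficiently large,

$$|\Delta_{k,1}|\ge q^{-4k}\Pi_k\qquad(1\le k\le n).\tag{13}$$

Some such hypothesis is needed, because Assumption 1 allows $U=0$. Define

$$\zeta(\theta)=\sum_{l\ge1}e^{-sl}e^{-il\theta},\qquad P(\theta)=\sum_{j\ge1}\frac{a_j}{ij}e^{ij\theta}.$$

For $\xi\in\mathbb C^2$, let $U_\xi$ be obtained from $U$ by adding

$$2\operatorname{Re}\big[(\xi_1+\xi_2\zeta(\theta_X))P'(\theta_Y)\big]$$

to $A_X$. Then $U_\xi$ satisfies Assumption 1 with the same envelope, and a forced system remains forced.

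**Lemma 2.** *For every $U$ satisfying Assumption 1, the coupling $U_\xi$ is nondegenerate for Lebesgue almost every $\xi\in\mathbb C^2$.*

This is what we mean by "almost every coupling", following the notion of prevalence in [11]. The proof controls a polynomial in the parameters through one top-degree coefficient, an idea familiar from divergence proofs for normal forms [12].

*Proof.* Fix a closed bidisc $V\subset\mathbb C^2$ centered at $0$, of radius at least $1$. Lemma 1 holds uniformly for $\xi\in V$.

The added term enters (11) only through $\eta=\varepsilon(\xi_1,\xi_2,\bar\xi_1,\bar\xi_2)$. Regard the four entries of $\eta$ as independent complex variables. The contraction argument shows that $\Delta$ is holomorphic in $(\varepsilon,\eta)$ near $0$. Hence $\Delta_{k,1}$ is a polynomial of degree at most $k$ in $(\xi,\bar\xi)$. Its coefficient of $\xi_1^{k-1}\xi_2$ is the coefficient of $\eta_1^{k-1}\eta_2e^{i\phi}$ in $\Delta$ at $\varepsilon=\eta_3=\eta_4=0$.

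At those values $U$ drops out and $u_Y=0$. Since $P'$ has mean zero,

$$\Delta=\eta_2\big\langle\zeta(\alpha+nt+u_X)\,P'(\beta+mt)\big\rangle.$$

When $\eta_2=0$, equations (11) give $\tau=0$ and $u_X=(n/m)\eta_1P(\beta+mt)$. The mode $e^{i\phi}$ selects $l=m$ in $\zeta$. So the coefficient of $\eta_2e^{i\phi}$ is $e^{-sm}$ times the $n$th Fourier coefficient of

$$e^{-in\eta_1P}P'=\sum_{k\ge1}\frac{(-in\eta_1)^{k-1}}{k!}(P^k)'.$$

The coefficient of $\xi_1^{k-1}\xi_2$ in $\Delta_{k,1}$ is therefore

$$(-1)^{k-1}e^{-sm}\,\frac{n^k}{k!}\sum_{\substack{j_1+\dots+j_k=n\\ j_1,\dots,j_k\ge1}}\frac{a_{j_1}\cdots a_{j_k}}{j_1\cdots j_k}.$$

All summands are positive. For $k\le n$, keep one balanced split and use $j_1\cdots j_k\le(n/k)^k$. The modulus of the coefficient is then at least $(k^k/k!)\Pi_k\ge\Pi_k$.

On the torus $|\xi_1|=|\xi_2|=1$, no other monomial of degree at most $k$ has the same Fourier mode as $\xi_1^{k-1}\xi_2$. Thus $\sup_V|\Delta_{k,1}|\ge\Pi_k$. By (8) with $d=4$, the set of $\xi\in V$ where (13) fails for a given $(n,m,k)$ has measure at most $16|V|q^{-4}$. There are at most $q^2$ such triples for each $q$. The Borel–Cantelli lemma proves the claim on $V$, and countably many bidiscs cover $\mathbb C^2$. $\square$

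### 3.3 A Growth Constraint on Reductions

**Lemma 3.** *If some reduction of order $M$ is valid up to $\varepsilon$, then*

$$W^*(\varepsilon)\le3\,(4\varepsilon/\varepsilon')^M\,W^*(\varepsilon')\qquad(0<\varepsilon'\le\varepsilon).$$

*Proof.* Validity implies $\frac12W^*\le w^*\le\frac32W^*$ on $(0,\varepsilon]$. Apply (8) with $d=1$ to each polynomial $\sum_k\varepsilon^k(H_k(\phi_1)-H_k(\phi_2))$, and take the supremum over $\phi_1,\phi_2$. This gives $w^*(\varepsilon)\le(4\varepsilon/\varepsilon')^Mw^*(\varepsilon')$. $\square$

## 4 Results

We first treat the forced clock, where no genericity is needed and the constants are explicit. We then turn to general pairs and arbitrary orders.

### 4.1 Forcing: The Nonradial Isochron Clock

In complex form, the example of [1, Section 4.1.1] at the $n{:}1$ resonance is

$$\tfrac1nz'=iz+(\sigma-i\rho)(1-|z|^2)z+\varepsilon G(\theta_Y),\qquad\theta_Y'=1+\delta,$$

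with $\sigma=0.08$, $\rho=0.12$, and $G(\theta)=-p(\theta)+20\varepsilon p(\theta+2)$. We allow either the pulse $p(t)=(e^{\cos t}/2.7)^3$ of [1] or the Gaussian pulse $p(t)=\sum_ke^{-(t+2\pi k)^2}$. The envelope is $a_j=\hat p(j)/\hat p(0)$, which equals $e^{-j^2/4}$ in the second case. Put

$$\varepsilon_c=\big(\hat p(n)\big/\widehat{p^3}(n)\big)^{1/2}.$$

For the first pulse, $\varepsilon_c\sim2.7^3\,3^{-n/2}$. For the second, $\varepsilon_c$ is of order $e^{-n^2/12}$. By (4) and (5), $\varepsilon_c=o(q^{-25}\varepsilon_3)$ in both cases.

**Theorem 1.** *For either pulse, let $w$ be the width predicted by the second-order reduction of [1]. As $n\to\infty$, uniformly for $0<\varepsilon\le q^{-25}\varepsilon_3$,*

$$w(\varepsilon)=(\sqrt{13}+o(1))\,\varepsilon\hat p(n),\qquad\frac{W(\varepsilon)}{w(\varepsilon)}=(1+o(1))\,\big|1+\chi\,(\varepsilon/\varepsilon_c)^2\big|,$$

*where $\chi\approx-0.108-0.210i$ is given exactly by (17). Moreover, $\varepsilon_c\le R_1\le R_2\le300\,\varepsilon_c$ for large $n$.*

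For the pulse of [1] and $\varepsilon=0.7^n$, for example, the true tongue is wider than predicted by a factor of order $1.47^n$.

*Proof.* **Step 1: Coordinates.** Put

$$\theta_X=\arg z+\frac\rho\sigma\log|z|,\qquad\psi=|z|^{-2}-1,\qquad\mu=\frac{\sigma+i\rho}{2\sigma}=\frac{2+3i}4.$$

Then $1/\bar z=e^{i\theta_X}(1+\psi)^\mu$. The system has the form (2) with $\Lambda_X=-2\sigma$, $A_X=G\mathcal Z$, and $B_X=G\mathcal I$, where

$$\mathcal Z=\frac{i\bar\mu}{\bar z}-\frac{i\mu}z,\qquad\mathcal I=-(1+\psi)\Big(\frac1z+\frac1{\bar z}\Big).$$

We treat the $\varepsilon$ inside $G$ as a separate parameter in $[0,1]$, and set it equal to $\varepsilon$ after expanding. Lemma 1 holds uniformly in that parameter, with $s=1$. Each $\Delta_k$ is then homogeneous of degree $k$ in $G$, and $\hat G(j)=-\hat p(j)(1+O(\varepsilon))$ uniformly in $j$.

**Step 2: Only two terms matter.** Equations (11) are unchanged under $(\alpha,\varepsilon)\mapsto(\alpha+\pi,-\varepsilon)$, so $\Delta_{2,1}=0$. By (10) and $g(2x)\ge2g(x)$, the modes $|\nu|\ge2$ at orders one to three contribute

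$$O\big(q^{10}\varepsilon\Pi_1^2+q^{15}\varepsilon^3\Pi_3^2\big).$$

By (9) and $\Pi_k\le\Pi_3\varepsilon_3^{3-k}$, the nonconstant modes at orders $k\ge4$ contribute at most $\varepsilon^3\Pi_3/q$. Now $\Pi_1=O(\hat p(n))$ and $\Pi_3=O(\widehat{p^3}(n))$, and both are at most $a_1^n$. Therefore

$$W(\varepsilon)=4\big|\varepsilon\Delta_{1,1}+\varepsilon^3\Delta_{3,1}\big|+o\big(\varepsilon\hat p(n)+\varepsilon^3\widehat{p^3}(n)\big).\tag{14}$$

Directly from (11), $\Delta_{1,1}=-i\mu\hat G(n)$.

**Step 3: The cubic term.** Expanding (11) to third order gives

$$\Delta_{3,1}=\sum_{j_1+j_2+j_3=n}\mathcal K_n(j_1,j_2,j_3)\,\hat G(j_1)\hat G(j_2)\hat G(j_3).$$

The functions $\mathcal Z$ and $\mathcal I$ contain only the harmonics $e^{\pm i\theta_X}$. So the kernel $\mathcal K_n$ is a sum of a fixed number of terms. Each uses $n\partial^{-1}$ at most twice, and the other operators are bounded. Thus $|\mathcal K_n|=O(n^2)$.

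Suppose that all $j_i/n$ are close to $1/3$. The frequencies at orders one and two are $j_i\pm n$, $j_i+j_{i'}$, and $j_i+j_{i'}\pm2n$, and none of them vanishes. Hence the terms containing $\tau$ do not contribute, and $\mathcal K_n$ is a continuous function of $(j_1,j_2,j_3)/n$ that does not depend on $n$. Its value at $(\frac13,\frac13,\frac13)$ is $-i\mu\chi$, as computed in Appendix A.

The remaining triples are negligible. Let $y$ be a slope of $g$ at $n/3$, and put

$$D(j)=g(|j|)-g(n/3)-y(j-n/3)\ge0.$$

When $j_1+j_2+j_3=n$,

$$a_{|j_1|}a_{|j_2|}a_{|j_3|}=e^{-3g(n/3)}e^{-D(j_1)-D(j_2)-D(j_3)}.$$

Fix a small $\eta>0$. For either pulse and large $n$, the slope of $g(|x|)$ differs from $y$ by at least some $c_\eta>0$ when $|x-n/3|\ge\eta n/2$. Hence $D(j)\ge\frac12c_\eta|j-n/3|$ when $|j-n/3|\ge\eta n$. There are $O(R^2)$ triples with $\max_i|j_i-n/3|\le R$. So the triples with $\max_i|j_i-n/3|\ge\eta n$ carry an exponentially small fraction of $\widehat{p^3}(n)$, which absorbs the factor $O(n^2)$. Since $\eta$ is arbitrary,

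$$\Delta_{3,1}=i\mu(\chi+o(1))\,\widehat{p^3}(n).$$

Because $\chi$ is not real, $|1+\chi x^2|$ is comparable to $1+x^2$ for real $x$. With $4|\mu|=\sqrt{13}$, formula (14) becomes

$$W(\varepsilon)=(\sqrt{13}+o(1))\,\varepsilon\hat p(n)\,\big|1+\chi(\varepsilon/\varepsilon_c)^2\big|.\tag{15}$$

**Step 4: The reductions.** The reduction of [1] has

$$H_1=-\langle p\mathcal Z\rangle,\qquad H_2=20\langle p(\cdot+2)\mathcal Z\rangle+\big\langle p\,\partial_\psi\mathcal Z\;\mathcal G(p\mathcal I)\big\rangle,$$

evaluated along the uncoupled orbit. Thus $\operatorname{osc}H_1=\sqrt{13}\,\hat p(n)$. The last term of $H_2$ has only the modes $0$ and $\pm2$, and the latter are $O(\widehat{p^2}(2n))=O(\hat p(n))$. So $\operatorname{osc}H_2=O(\hat p(n))$, which gives the formula for $w$.

Finally, $0.23<|\chi|<0.24$. By (15), the first-order reduction is valid up to $\varepsilon_c$ for large $n$. Also by (15), $W^*(300\varepsilon_c)>48\cdot300^2\,W^*(\varepsilon_c)$ for large $n$. Lemma 3 then gives $R_2\le300\varepsilon_c$. $\square$

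### 4.2 Coupling

#### 4.2.1 Tongue Widths

**Theorem 2.** *Under Assumption 1, for large $q$ and $0<\varepsilon\le q^{-7}$, we have $W^*(\varepsilon)\le E(q^6\varepsilon)$. If $U$ is nondegenerate, and hence for almost every coupling, then for large $q$ and the same $\varepsilon$,*

$$E(q^{-7}\varepsilon)\le W^*(\varepsilon)\le E(q^6\varepsilon).$$

*Proof.* By (9), $W(\varepsilon)\le\sum_k2^{-k}(q^6\varepsilon)^k\Pi_k\le E(q^6\varepsilon)$. Since $E$ is increasing, the upper bound follows.

For the lower bound, consider the first Fourier coefficient $F(\varepsilon)=\sum_k\Delta_{k,1}\varepsilon^k$ of $\Delta$. It satisfies $|F|\le W/2$. Let $Q$ be its Taylor polynomial of degree $J=21n$. For large $q$ we have $2J^2\le q^3$, so (7) and (13) give

$$\max_{[0,\varepsilon]}|Q|\ge\max_{1\le k\le n}(q^{-3}\varepsilon)^kq^{-4k}\Pi_k=E(q^{-7}\varepsilon).$$

Since $\varepsilon\le q^{-7}$, we have $q^6\varepsilon\le\varepsilon^{1/7}$. By (9), on $[0,\varepsilon]$,

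$$|F-Q|\le(q^6\varepsilon)^J\Pi_n\le\varepsilon^{3n}\Pi_n\le\varepsilon^n(q^{-7}\varepsilon)^n\Pi_n\le\tfrac12E(q^{-7}\varepsilon).$$

Hence $W^*(\varepsilon)\ge2\max_{[0,\varepsilon]}|F|\ge E(q^{-7}\varepsilon)$. $\square$

#### 4.2.2 The Optimal Range

**Theorem 3.** *Let $U$ satisfy Assumption 1 and be nondegenerate. For large $q$ and all integers $1\le\ell\le M<k$,*

$$q^{-14(M+1)/(M+1-\ell)}\,\varepsilon_\ell\ \le\ R_M\ \le\ q^{14k/(k-M)}\,\varepsilon_{k-1}.\tag{16}$$

*In particular,*

$$q^{-14(M+1)}\varepsilon_M\le R_M\le q^{14(M+1)}\varepsilon_M.$$

*Proof.* For the lower bound, take $H_j=\Delta_j$ for $j\le M$, and let $\varepsilon$ be at most the left side of (16). Theorem 2 gives $W^*(\varepsilon)\ge(q^{-7}\varepsilon)^\ell\Pi_\ell$. For $j>M$ we have $\Pi_j\le\Pi_\ell\,\varepsilon_\ell^{\ell-j}$ and $j/(j-\ell)\le(M+1)/(M+1-\ell)$. So (9) yields

$$\frac{|w(\varepsilon)-W(\varepsilon)|}{W^*(\varepsilon)}\le\sum_{j>M}2^{-j}q^{6j+7\ell}\Big(\frac\varepsilon{\varepsilon_\ell}\Big)^{j-\ell}\le\sum_{j>M}2^{-j}q^{13j}q^{-14j}\le q^{-2}.$$

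For the upper bound, suppose that a reduction of order $M$ is valid up to $\varepsilon=\lambda\varepsilon_{k-1}\le q^{-7}$. We may assume $\lambda\ge1$. Put $\varepsilon'=q^{-6}\varepsilon_{k-1}$. Theorem 2 gives

$$W^*(\varepsilon')\le E(\varepsilon_{k-1})=\varepsilon_{k-1}^k\Pi_k,\qquad W^*(\varepsilon)\ge(q^{-7}\lambda)^k\varepsilon_{k-1}^k\Pi_k.$$

By Lemma 3, $(q^{-7}\lambda)^k\le3(4q^6\lambda)^M$. Hence $\lambda^{k-M}\le q^{14k}$.

The last assertion is the case $\ell=M$, $k=M+1$. $\square$

**Corollary 1.** *Let $U$ satisfy Assumption 1 and be nondegenerate, and let $q$ be large.*

*(a) For the envelope $a_j=I_j(3)/I_0(3)$ of the pulse in [1],*

$$R_M=\Big(\frac M{M+1}\Big)^nq^{O(M)}.$$

*Validity up to $q^{-7}$, and hence validity on any fixed range of $\varepsilon$, requires $M\ge c\,n/\log q$ for a constant $c>0$. If $L=\log(1/\varepsilon)$ satisfies $L/\log q\to\infty$ and $L/n\to0$, then the least order of a reduction valid up to $\varepsilon$ is $(1+o(1))\,n/L$.*

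*(b) For $a_j=e^{-\lambda j^2}$, we have $R_M=e^{-\lambda n^2/(M(M+1))}\,q^{O(M)}$.*

*(c) For $a_j=e^{-\lambda j}$, we have $R_1\ge q^{-28}$.*

*Proof.* The formulas for $R_M$ follow from Theorem 3 with (4) and (5). In (c), every $\varepsilon_k$ equals $1$.

For the second claim in (a), take $k=2M$ in (16). This gives $q^{-7}\le q^{O(1)}e^{-n/(2M)}$.

For the third claim, fix a small $\eta>0$. Take $\ell=\lceil(1+\eta)n/L\rceil$ and $M=\lceil(1+\eta)\ell\rceil$. Then (4) and (16) give, eventually,

$$\log(1/R_M)\le n/\ell+O(\eta^{-1}\log q)<L.$$

Now take instead $k=\lfloor(1-\eta)n/L\rfloor$ and $M=\lfloor(1-2\eta)n/L\rfloor$. They give, eventually,

$$\log(1/R_M)\ge n/k-O(\eta^{-1}\log q)>L.$$

Since $R_M$ is nondecreasing in $M$ and $\eta$ is arbitrary, the claim follows. $\square$

**Remark 1.** No positive lower bound on $R_M$ in terms of the resonance holds for all envelopes. On $(j,j+1)$, the function $h$ takes the value

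$$h_j=\sum_{l=1}^jl\,\big(g(l+1)-2g(l)+g(l-1)\big).$$

So every nondecreasing sequence with $h_0=0$ occurs. Given positive numbers $b_n$, choose $h_j\ge n+\log(1/b_n)$ for all $j\ge1$ and $n\le(j+1)^2$. Then (3) gives $\varepsilon_M\le e^{-n}b_n$ for each fixed $M$ and large $n$. For nondegenerate couplings with this envelope, Theorem 3 gives $R_M\le b_n$ at the $n{:}1$ resonance for large $n$. $\blacksquare$

**Remark 2.** For mutual coupling, the interaction functions of [1] also depend on the heterogeneity. Suppose the $H_k$ in (6) depend on $\delta$ in an interval on which the right side of (6) has $\delta$-derivative at least $1/2$. Suppose also that $\operatorname{osc}_\phi H_k\le q^{bk}\Pi_k$ there, for a constant $b\ge0$. For $\varepsilon_M\le\varepsilon\le q^{-7}$, we then have $w^*(\varepsilon)\le2M(q^b\varepsilon)^M\Pi_M$. For nondegenerate $U$, Theorem 2 gives

$$w^*(\varepsilon)/W^*(\varepsilon)\le2M\,q^{(b+7)(M+1)}\,\varepsilon_M/\varepsilon.$$

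So these reductions fail beyond the same threshold.

The procedure of [1] freezes the phases, solves for the isostable coordinates, and averages. Applied to (2), it amounts to solving the last equation of (11) with $u=\tau=0$ and with $\delta$ as a parameter, and then truncating $\varepsilon\langle A_X-A_Y\rangle$. Steps 2 and 4 of Lemma 1 apply unchanged. With Cauchy's estimate in $\delta$, they verify both hypotheses for $|\delta|<r_1/2$, with $b=6$. $\blacksquare$

## 5 Discussion

For almost every coupling with a given envelope, the tongue width passes through successive powers of $\varepsilon$, with transitions near $\varepsilon_1,\varepsilon_2,\dots$. A reduction of order $M$ can follow the first $M$ of these powers. Lemma 3 shows that no choice of interaction functions lets it follow the next one.

### 5.1 Limitations

The results are asymptotic in $n+m$ and concern very thin tongues. They do not conflict with the computations in [1] for $n,m\le4$. We have not optimized the powers of $q$, and we do not determine widths for $\varepsilon>q^{-7}$. The lower bound in Theorem 2 concerns the running maximum $W^*$, so it does not exclude pinching at particular values of $\varepsilon$.

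The upper bound on $R_M$ is informative only when $\varepsilon_M$ is smaller than a sufficiently high negative power of $q$. For a purely geometric envelope we prove only the positive statement in Corollary 1(c). We make no claim of failure for the thalamic model of [1].

### 5.2 Utility of the Bounds

The threshold (1) depends only on the envelope, so it can be evaluated before any response function is computed. The Floquet exponents and the number of isostable coordinates affect only how large $q$ must be. For smooth pulses at high resonances, refining a reduction at fixed order therefore cannot move its range past (1) by more than a polynomial factor. Raising the order can, and Corollary 1 says by how much.

## Appendix A. The Cubic Coefficient of the Clock

We scale the factor $n$ out of time. The value of the kernel at $(\frac13,\frac13,\frac13)$ is then the constant third-order term of $f\mathcal Z$ under the formal input $\varepsilon G=f=e^{it/3}$.

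Write $z=e^{it}(1+v)$ and $\bar z=e^{-it}(1+\tilde v)$, treat $v$ and $\tilde v$ as independent, and put $S=1-(1+v)(1+\tilde v)$. The map $(u_X,\psi)\mapsto(v,\tilde v)$ is a time-independent analytic change of variables near $0$. In either set of variables, the solution through second order is the unique polynomial in $fe^{\pm it}$ with no constant term. We may therefore compute with $v$ and $\tilde v$.

Set

$$c=\frac{3(\sigma-i\rho)}{2i}=-0.18-0.12i,\qquad d=\frac{3(\sigma+i\rho)}{2i}=0.18-0.12i,\qquad K=c+d=-0.24i,$$

so that $\mu=d/K$ and $\bar\mu=c/K$. Define $x$ and $y$ by

$$\tfrac3{2i}fe^{it}=-(K+2)x,\qquad\tfrac3{2i}fe^{-it}=-(K-1)y.$$

The operator $\mathcal D=\frac3{2i}\frac d{dt}$ satisfies $\mathcal Dx=2x$ and $\mathcal Dy=-y$. The equations become

$$\mathcal Dv=cS(1+v)-(K-1)y,\qquad\mathcal D\tilde v=dS(1+\tilde v)-(K+2)x.$$

Matching monomials gives the following coefficients, which can be checked by substitution.

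| Monomial | $S$ | $v$ | $\tilde v$ |
|---|---|---|---|
| $x$ | $1$ | $\frac c2$ | $-1-\frac c2$ |
| $y$ | $1$ | $d-1$ | $-d$ |
| $y^2$ | $\frac c{K-2}-d$ | $\frac c2-\frac{c^2}{2(K-2)}$ | $d^2-\frac{cd}{2(K-2)}$ |
| $xy$ | $d-\frac c2+1-\frac2{K+1}$ | $2cd-\frac{2c}{K+1}$ | $-cd-\frac{2d}{K+1}$ |

The only cubic monomial that is constant in time is

$$xy^2=-\frac{27i}{8(K+2)(K-1)^2}.$$

We have

$$f\mathcal Z=\frac2{3K}\Big[\frac{c(K+2)x}{1+\tilde v}-\frac{d(K-1)y}{1+v}\Big].$$

By the table, the coefficient of $y^2$ in $1/(1+\tilde v)$ is $\frac{cd}{2(K-2)}$. The coefficient of $xy$ in $1/(1+v)$ is $-c\big(d+\frac{K-1}{K+1}\big)$. So the coefficient of $xy^2$ in $f\mathcal Z$ is $\frac23\mu cT$, where

$$T=\frac{c(K+2)}{2(K-2)}+(K-1)d+\frac{(K-1)^2}{K+1}\approx0.6750+0.7815i.$$

The constant third-order term is therefore $-i\mu\chi$, with

$$\chi=\frac{9\,c\,T}{4(K+2)(K-1)^2}\approx-0.1081-0.2097i.\tag{17}$$

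## References

[1] Y. Park, *n:m phase-locking of coupled oscillators with nonlinearities in coupling strength and heterogeneity*, arXiv:2409.14566.

[2] D. Wilson and B. Ermentrout, *Phase models beyond weak coupling*, Phys. Rev. Lett. 123 (2019), 164101.

[3] E. T. K. Mau, M. Rosenblum, and A. Pikovsky, *High-order phase reduction for coupled 2D oscillators*, arXiv:2307.14711.

[4] S. von der Gracht, E. Nijholt, and B. Rink, *A parametrisation method for high-order phase reduction in coupled oscillator networks*, arXiv:2306.03320.

[5] G. B. Ermentrout, *n:m phase-locking of weakly coupled oscillators*, J. Math. Biol. 12 (1981), 327–342.

[6] V. I. Arnold, *Remarks on the perturbation theory for problems of Mathieu type*, Russian Math. Surveys 38:4 (1983), 215–233.

[7] M. V. Bartuccelli, J. H. B. Deane, G. Gentile, and F. Schilder, *Arnol'd tongues for a resonant injection-locked frequency divider: analytical and numerical results*, arXiv:0910.0752.

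[8] P. Djakov and B. Mityagin, *Spectral gaps of the periodic Schrödinger operator when its potential is an entire function*, Adv. Appl. Math. 31 (2003), 562–596.

[9] J. Pöschel, *Hill's potentials in weighted Sobolev spaces and their spectral gaps*, arXiv:0908.0491.

[10] I. Baldomá, E. Fontich, M. Guardia, and T. M. Seara, *Exponentially small splitting of separatrices beyond Melnikov analysis: rigorous results*, arXiv:1201.5152.

[11] B. R. Hunt, T. Sauer, and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. 27 (1992), 217–238.

[12] R. Pérez-Marco, *Total convergence or general divergence in small divisors*, Comm. Math. Phys. 223 (2001), 451–464.

[13] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR-Izv. 7 (1973), 345–356.
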